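# What Random Bins Remember: Minimax Density Estimation from Bin Means and Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to compress $T$ observations in $\mathbb R^D$ is to bin them at random and keep a Gaussian fit, that is, a mean and a covariance matrix, for each bin. We ask how well the data's density can be recovered from these fits. Suppose the density has compact support and Sobolev smoothness $s>1/2$, and each bin holds $m\ge2$ observations. We show that the minimax squared $L_2$ risk has exact order $T^{-2s/(2s+D+m-2)}$. Every observation in a bin after the second therefore costs one dimension, whatever the number of series. With the means alone, no polynomial rate is possible. For arbitrary bin sizes $m_k$, uniformly consistent estimation is possible if and only if $\sum_k m_k^{-q}\to\infty$ for every $q$. Equal bins of size $m\ge\log T$ give the exact order $(\log m/\log T)^{2s}$. Neither a Dirichlet process partition nor the binning operator of Chang and Sangrey (2018) permits uniformly consistent estimation.

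**Keywords:** Random Binning, Grouped Data, Curse of Dimensionality, Minimax Rates, Nonlinear Inverse Problems

**JEL Codes:** C13, C14, C55

## 1 Introduction

Chang and Sangrey (2018) build a Gaussian mixture sieve by placing observations into bins without looking at their values. Each bin is represented by a mean and a covariance matrix, and they describe the binning as an approximate sufficient statistic. Their question is how well the resulting mixture approximates the data's density.

We ask the inverse question. Suppose a researcher receives only the sample mean and sample covariance of each bin and may process them in any way. How well can she estimate the density? The fitted Gaussians may look nothing like the truth, but their variation from bin to bin still carries information about it.

For bins of a fixed size $m\ge2$, the minimax squared risk is

$$R\asymp T^{-\frac{2s}{2s+D+m-2}}.$$

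This is the classical rate with $D$ replaced by $D+m-2$. The bin size and the dimension add, although a bin contains $mD$ numbers. The bounds match without logarithmic factors. We assume no lower bound on the density or on its characteristic function, and the smoothness we require does not grow with $D$.

We then allow arbitrary bin sizes and characterize the partitions that permit uniformly consistent estimation. If each observation picks one of $K$ bins uniformly, the rate changes from polynomial to logarithmic at $K=T/\log T$. With $K\asymp\log T$, the risk does not tend to zero.

Section 2 explains the exponent, and Section 3 discusses earlier work. Section 4 defines the experiment, Section 5 builds the estimator, and Section 6 states the rates. Section 7 concludes. All proofs are in the appendices.

## 2 Intuition

This section is informal. A bin's mean reveals only $\varphi_f^m$, the $m$th power of the characteristic function. Taking the root is unstable because $\varphi_f$ can vanish or decay quickly.

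With the covariance we also learn $\sum_t(\theta'x_t-a)^2$ for every direction $\theta$ and center $a$. This reveals the $m$th power of a transform with a quadratic phase. After rescaling, that transform converges at high frequency to the density of $\theta'x_t$ at $a$. Wherever this density is positive, the root is stable. We show that two short intervals of centers suffice to recover everything.

To see what is lost, consider a ripple of frequency $\omega$ in direction $\theta$. Only the $m$ numbers $\theta'x_t$ respond to it. Their mean and variance locate them on a sphere of dimension $m-2$, regardless of $D$. Averaging a wave over such a sphere multiplies its energy by about $\omega^{-(m-2)}$. Estimating all frequencies up to $\omega$ should therefore cost a variance of $\omega^{D+m-2}/T$. Balancing this against the squared bias $\omega^{-2s}$ gives the rate.

## 3 Literature Review

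The closest literature observes only the sum of each group of scalar observations (Linton and Whang 2002; Meister 2007; Duval and Kappus 2017). It assumes that $\varphi_f$ has no zeros, since identification can fail otherwise. When $|\varphi_f(u)|$ lies between multiples of $|u|^{-b}$ and $|u|^{-\beta}$, Duval and Kappus obtain the squared risk $T^{-(2\beta-1)/(2mb)}$, up to logarithms. That rate is never faster than $T^{-1/m}$. Ours approaches $T^{-1}$ as the smoothness grows. Lambert (2021) also estimates densities from moments within bins, but his bins are intervals of the sample space.

A second literature asks when the law of a statistic determines the parent law (Linnik 1956; Belomestny 2005). Identification is elementary here. A bin's summary determines $\exp(-\sum_t|x_t-a|^2)$, whose expectation is the $m$th power of a Gaussian convolution of the parent law. The difficulty lies in the rate.

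Third, Fan, Shen, Wang, and Wu (2026) estimate the common law of $T$ independent variables from $K$ noisy linear combinations. For broad classes of designs, they show that $K\ge T^{1-o(1)}$ is necessary and sufficient for consistency. Our criterion reduces to the same threshold when the bins are equal. It also covers unequal bins, and our lower bounds must handle statistics that are quadratic in the data.

We borrow several tools. Unbiased estimation of an approximating polynomial, and moment matching for lower bounds, are used by Lepski, Nemirovski, and Spokoiny (1999). Our variance calculation uses the decomposition of Hoeffding (1948). The link between quadratic phases and rotations that fix the diagonal appears in the work of Hundertmark and Zharnitsky (2006) on Strichartz inequalities. Lemma 3 is a form of the method of images, and Theorem 5 uses a small-ball argument in the style of Koltchinskii and Mendelson (2015). Tsybakov (2009) covers the Fano and Le Cam inequalities.

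## 4 Data Generating Process

Fix $D\ge1$ and $s>1/2$. Write

$$\varphi_f(\xi)=\int e^{i\xi'x}f(x)\,dx,\qquad \|f\|_{H^s}^2=\int(1+|\xi|^2)^s|\varphi_f(\xi)|^2\,d\xi .$$

Let $f_0$ be the density proportional to $\exp(-1/(1-|x|^2))$ on the unit ball, and fix $L\ge2\|f_0\|_{H^s}$.

**Definition 1** (Data Generating Process). The vectors $x_1,\dots,x_T$ are independent with density $f\in\mathcal F$. The class $\mathcal F$ consists of the densities supported in the closed unit ball with $\|f\|_{H^s}\le L$.

**Definition 2** (Binned Experiment). The set $\{1,\dots,T\}$ is partitioned, independently of the data, into nonempty bins $B_1,\dots,B_K$ of sizes $m_1,\dots,m_K$. We observe the partition and the *summaries*

$$\bar x_k=\frac1{m_k}\sum_{t\in B_k}x_t,\qquad S_k=\frac1{m_k}\sum_{t\in B_k}(x_t-\bar x_k)(x_t-\bar x_k)'.$$

The minimax risk, conditional on the partition, is

$$R=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|_2^2 .$$

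We write $K_j$ for the number of bins of size $j$. Positive constants $c,C$ may change from line to line and depend on $D,s,L$. In Sections 5 and 6.1 and Appendices A and B, they also depend on the largest bin size.

Given an estimate $\hat\varphi$ of $\varphi_f$ on $|\xi|\le\omega$, let $\hat f$ be the real part of the inverse Fourier transform of $\hat\varphi\mathbf 1_{|\xi|\le\omega}$. Plancherel's theorem gives

$$\mathbb E\|\hat f-f\|_2^2\le C\omega^D\sup_{|\xi|\le\omega}\mathbb E|\hat\varphi(\xi)-\varphi_f(\xi)|^2+C\omega^{-2s}.\tag{1}$$

## 5 Estimator Construction

### 5.1 Reducing to One Direction

Suppose we have $2n$ bins of size $m\ge3$, with $n$ large. Fix a unit vector $\theta$, and let $p$ be the density of $\theta'x_1$. For $a\in\mathbb R$ and $\operatorname{Re}z>0$, define, with principal square roots,

$$A(a,z)=\sqrt{z/\pi}\int e^{-z(y-a)^2}p(y)\,dy,$$

$$W_k(a,z)=\big(\sqrt{z/\pi}\big)^m\exp\Big(-mz\big[\theta'S_k\theta+(\theta'\bar x_k-a)^2\big]\Big).$$

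The exponent equals $-z\sum_{t\in B_k}(\theta'x_t-a)^2$. Hence $W_k$ is observed and $\mathbb EW_k=A^m$.

**Lemma 1** (Approximating the Projected Density). *There is $\gamma\in(0,1)$ such that, uniformly in $f\in\mathcal F$ and $\theta$,*

$$p\le C,\qquad |p(a)-p(a')|\le C|a-a'|^\gamma,\qquad |A(a,z)-p(a)|\le C|z|^{-\gamma/2}.$$

Fix $\kappa\ge1$ so that $|A-p|\le1/(100m)$ whenever $\operatorname{Re}z=\kappa$. Fix $d\in(0,1/10)$ so that $p$ varies by at most $1/100$ over distances up to $2d$. Neither choice depends on $f$ or $\theta$. From now on, $z=\kappa-iu$ with $u\in\mathbb R$.

### 5.2 Taking the Root

We use the first $n$ bins to find a place where $p$ is not small. Let $\hat a$ maximize $\sum_{k\le n}W_k(a,\kappa)$ over $d\mathbb Z\cap[-1,1]$, and set

$$J=\{a:\ d\le|a-\hat a|\le2d\}.$$

**Lemma 2** (Taking the Root). *With probability at least $1-C/n$, we have $p\ge1/4$ on $J$. Moreover, there is a polynomial $P(w)=\sum_{j\le M}P_jw^j$ of degree $M\le C\log n$, not depending on $f$ or $\theta$, with the following property. If $p(a)\ge1/4$ and $w=A(a,z)^m$, then*

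$$|P(w)-A(a,z)|\le1/n,\qquad |P^{(\ell)}(w)|/\ell!\le C^\ell\quad(\ell\ge1).$$

Let $U_j$ be the average of $W_{k_1}\cdots W_{k_j}$ over all sets of $j$ distinct bins among the last $n$, with $U_0=1$. Then $\hat A=\sum_jP_jU_j$ is unbiased for $P(A^m)$.

### 5.3 Representing the Characteristic Function

We can now estimate $A(a,z)$ for centers in $J$. The next lemma shows that these centers suffice.

**Lemma 3** (Representing a Plane Wave). *Let $\omega\ge1$ and $|\rho|\le\omega$. There is an explicit bounded function $b$ on $J\times\mathbb R$ such that*

$$e^{i\rho y}=\int_J\int_{\mathbb R}b(a,u)\,e^{-z(y-a)^2}\,du\,da\qquad(|y|\le1),$$

$$\int_J\int_{\mathbb R}|b|^2|z|^j\,du\,da\le C_j\,\omega^j\qquad(j=0,1,2,\dots).\tag{2}$$

Integrating against $p$ gives

$$\varphi_f(\rho\theta)=\int_J\int_{\mathbb R}b(a,u)\sqrt{\pi/z}\;A(a,z)\,du\,da.\tag{3}$$

**Definition 3** (Estimator). Set $\omega=n^{1/(2s+D+m-2)}$ and $\Omega=n^\tau$, where

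$$\frac1{2s+D+m-2}<\tau<\frac1m .$$

Such a $\tau$ exists because $2s+D>2$. For $0<\rho\le\omega$, replace $A$ by $\hat A$ in (3), restrict the integral to $|u|\le\Omega$, and project the result onto the unit disc. Call this $\hat\varphi(\rho\theta)$.

### 5.4 Bounding the Variance

Each $|W_k|^2$ has order $|z|^m$. Averaging over the centers saves one power of $|z|$.

**Lemma 4** (Bounding the Variance). *For every bounded measurable $\beta$ with bounded support,*

$$\mathbb E\Big|\iint\beta(a,u)W_k(a,z)\,da\,du\Big|^2\le C\iint|\beta|^2|z|^{m-1}\,da\,du.$$

**Proposition 1** (Estimating the Characteristic Function). *Uniformly in $f\in\mathcal F$ and $0<|\xi|\le\omega$,*

$$\mathbb E|\hat\varphi(\xi)-\varphi_f(\xi)|^2\le C\omega^{m-2}/n.$$

## 6 Convergence Rates

### 6.1 Bins of Bounded Size

**Theorem 2** (Minimax Rate for Bounded Bins). *If all bin sizes are at most $\bar m$, then, with constants depending on $D,s,L,\bar m$,*

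$$R\asymp\min_{j:\,K_j\ge1}K_j^{-2s/(2s+D+(j-2)_+)}.$$

*In particular, if all bins have size $m\ge2$, then $R\asymp T^{-2s/(2s+D+m-2)}$.*

Serial dependence costs at most a logarithm.

**Corollary 2.1** (Markov Data). *Suppose instead that $x_t$ is a stationary Markov chain with marginal density $f\in\mathcal F$. Suppose its $j$-step transition laws are within $C_0e^{-c_0j}$ of $f$ in total variation, uniformly in the starting point. Draw the partition uniformly among those with bins of size $m\ge2$. Then some estimator has risk, averaged over the partition, at most $C(T/\log T)^{-2s/(2s+D+m-2)}$, where $C$ also depends on $c_0,C_0$.*

The covariances are indispensable for these rates.

**Proposition 3** (Dropping the Covariances). *Suppose all bins have size $m\ge2$ and only their means are observed. For every $\eta>0$, the minimax risk over $\mathcal F$ exceeds $T^{-\eta}$ for all large $T$.*

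### 6.2 Bins of Arbitrary Size

**Definition 4** (Resolution). The resolution $N$ of a partition is the largest integer $q\ge1$ such that $\sum_k(q+m_k)^{-q}\ge1$. If there is none, $N=1$.

**Theorem 4** (Characterizing Consistency). *There are constants $c,C$ and a positive function $c(\cdot)$, depending only on $D,s,L$, such that every partition satisfies*

$$c(N)\le R\le CN^{-2s}.$$

*If $\min_km_k\ge CN$, then also $R\ge cN^{-2s}$. Consequently, along any sequence of partitions,*

$$R\to0\quad\Longleftrightarrow\quad\sum_km_k^{-q}\to\infty\ \text{ for every }q\ge1.$$

### 6.3 Random Binning Schemes

**Corollary 4.1** (Three Schemes). *Let $T\to\infty$.*

1. *If $m=T/K\ge\log T$ and all bin sizes are within a fixed factor of $m$, then $R\asymp(\log m/\log T)^{2s}$.*
2. *Let each observation pick one of $K$ labels uniformly and independently, and fix $\eta\in(0,1)$. If $T/K\le(1-\eta)\log T$, then $R\le T^{-c_\eta}$ with probability tending to one. If $T/K\ge(1+\eta)\log T$, then $R\asymp(\log(T/K)/\log T)^{2s}$ with probability tending to one.*
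3. *Let the partition come from a Dirichlet process with a fixed concentration parameter and an atomless base measure. For every $\delta>0$ there is $c_\delta>0$ such that $\Pr(R\ge c_\delta)\ge1-\delta$ for all $T$.*

The operator $\Theta_T$ of Chang and Sangrey (2018, Definition 3) has overlapping bins, so it needs a separate argument. It has $T$ rows. Its entries are drawn independently and symmetrically from $\{-1,0,1\}$, and are nonzero with a fixed probability in $(0,1)$. Columns are added until every row has a nonzero entry. Each column defines two bins, one for each sign.

**Theorem 5** (Insufficiency of the Binning Operator). *Suppose we observe $\Theta_T$ and the sample mean and covariance of each of its bins. There is $c>0$ such that, with probability tending to one, the minimax risk over $\mathcal F$ given $\Theta_T$ is at least $c$.*

These lower bounds concern bins chosen independently of the data. They do not cover Chang and Sangrey's Gibbs sampler, which uses the individual observations to update the labels.

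## 7 Conclusion

Gaussian fits to random bins determine the density, and bins of size $m$ cost exactly $m-2$ dimensions. Uniformly consistent estimation requires many small bins, which the usual schemes with about $\log T$ bins do not supply. We have not determined the sharp rate for $s\le1/2$, for unbounded support, or for equal bins whose size diverges more slowly than $\log T$. Our estimator takes $s$ and $L$ as known.

## References

Belomestny, D. V. 2005. "Reconstruction of the General Distribution by the Distribution of Some Statistics." *Theory of Probability and Its Applications* 49 (1): 1–15.

Chang, Minsu, and Paul Sangrey. 2018. *Bypassing the Curse of Dimensionality: Feasible Multivariate Density Estimation.* Working Paper. University of Pennsylvania.

Duval, Céline, and Johanna Kappus. 2017. "Nonparametric Adaptive Estimation for Grouped Data." *Journal of Statistical Planning and Inference* 182: 12–28.

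Ewens, Warren J. 1972. "The Sampling Theory of Selectively Neutral Alleles." *Theoretical Population Biology* 3: 87–112.

Fan, Zhou, Yandi Shen, Haoyu Wang, and Yihong Wu. 2026. *Empirical Bayes Linear Regression in High Dimensions: Method of Moments and Sub-linear Sample Complexity.* arXiv:2608.16771.

Hoeffding, Wassily. 1948. "A Class of Statistics with Asymptotically Normal Distribution." *Annals of Mathematical Statistics* 19: 293–325.

Hundertmark, Dirk, and Vadim Zharnitsky. 2006. "On Sharp Strichartz Inequalities in Low Dimensions." *International Mathematics Research Notices*, Article 34080.

Koltchinskii, Vladimir, and Shahar Mendelson. 2015. "Bounding the Smallest Singular Value of a Random Matrix without Concentration." *International Mathematics Research Notices* 2015 (23): 12991–13008.

Lambert, Philippe. 2021. *Moment-Based Density and Risk Estimation from Grouped Summary Statistics.* arXiv:2107.03883.

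Lepski, Oleg, Arkadi Nemirovski, and Vladimir Spokoiny. 1999. "On Estimation of the $L_r$ Norm of a Regression Function." *Probability Theory and Related Fields* 113: 221–253.

Linnik, Yu. V. 1956. "Determining the Probability Distribution by a Statistics Distribution." *Teoriya Veroyatnostei i ee Primeneniya* 1 (4): 466–478.

Linton, Oliver, and Yoon-Jae Whang. 2002. "Nonparametric Estimation with Aggregated Data." *Econometric Theory* 18: 420–468.

Meister, Alexander. 2007. "Optimal Convergence Rates for Density Estimation from Grouped Data." *Statistics & Probability Letters* 77: 1091–1097.

Tsybakov, Alexandre B. 2009. *Introduction to Nonparametric Estimation.* Springer.

## Appendix A Estimation Theory

### A.1 The Quadratic Transform

*Proof of Lemma 1.* We have $\varphi_p(\rho)=\int_{\theta^\perp}\int e^{i\rho y}f(y\theta+v)\,dy\,dv$, and the inner integral vanishes for $|v|>1$. Cauchy–Schwarz and Plancherel in $v$ give

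$$|\varphi_p(\rho)|^2\le C\int_{\theta^\perp}|\varphi_f(\rho\theta+v)|^2\,dv .$$

Hence $\|p\|_{H^s}\le C$. (For $D=1$ this is immediate.) Take $0<\gamma<\min(1,s-1/2)$. By Cauchy–Schwarz,

$$\int(1+|\rho|)^\gamma|\varphi_p(\rho)|\,d\rho\le C.$$

Fourier inversion gives the first two claims.

The kernel $\sqrt{z/\pi}\,e^{-zy^2}$ has Fourier transform $e^{-\rho^2/(4z)}$. Since $\operatorname{Re}(1/z)>0$,

$$|e^{-\rho^2/(4z)}-1|\le\min\{2,\rho^2/|z|\}\le2|\rho|^\gamma|z|^{-\gamma/2}.$$

Fourier inversion now gives the third claim. $\square$

*Proof of Lemma 2.* Since $p$ is supported in $[-1,1]$, its maximum is at least $1/2$. Some grid point therefore has $A(a,\kappa)\ge0.48$. Any grid point with $p(a)<0.3$ has $0\le A(a,\kappa)\le0.31$. The variables $W_k(a,\kappa)$ are bounded and have mean $A(a,\kappa)^m$. By Chebyshev's inequality on the finite grid, $p(\hat a)\ge0.3$ with probability at least $1-C/n$. On this event $p\ge1/4$ on $J$.

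If $p(a)\ge1/4$, then $1/5\le|A|\le C$ and $|\arg A|\le1/(20m)$. Thus $w=A^m$ lies in a fixed compact subset of the open right half-plane, and $A$ is its principal $m$th root. This compact set lies in a disc $|w-w_0|\le\lambda w_0$ with $w_0>0$ and $\lambda<1$. Put

$$P(w)=w_0^{1/m}\sum_{j=0}^M\binom{1/m}{j}\Big(\frac{w}{w_0}-1\Big)^j .$$

We have $\sum_{j\ge0}|\binom{1/m}{j}|=2$. The approximation error is therefore at most $C\lambda^M$, which is below $1/n$ for some $M\le C\log n$. Also $|P|\le2w_0^{1/m}$ on $|w-w_0|\le w_0$, so Cauchy's estimates bound the derivatives. $\square$

### A.2 Representing a Plane Wave

*Proof of Lemma 3.* Take $a\in[\hat a-2d,\hat a-d]$ and set $a'=a+3d$. As $a$ ranges over the left half of $J$, $a'$ ranges over the right half.

Fix a smooth $\chi$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. Fix a smooth $\sigma$ that equals zero on $(-\infty,1]$ and one on $[2,\infty)$. Write $e^{i\rho y}\chi(y)=h_+(y)+h_-(y)$, where

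$$h_+(y)=e^{i\rho y}\chi(y)\,\sigma\big((y-a)/d\big).$$

Then $h_+$ vanishes to the left of $a+d$, and $h_-$ vanishes to the right of $a'-d$.

Let $E(y)=\sum_{0\le j<1/d}h_+(y-6dj)$. We claim that

$$h_+(y)=E\big(a+|y-a|\big)-E\big(a-3d+|y-a'|\big)\qquad(|y|\le1).\tag{4}$$

For $y\le a$, both terms equal $E(2a-y)$ and $h_+(y)=0$. For $a<y<a'$, the first term is $h_+(y)$ and the second is zero. For $y\ge a'$, the difference is $E(y)-E(y-6d)$. This telescopes to $h_+(y)-h_+(y-6d\lceil1/d\rceil)$, and the last term vanishes because its argument is below $-2$.

The two terms in (4) are functions of $v=(y-a)^2$ and $v=(y-a')^2$, respectively. Both vanish outside $v\in[d^2,C]$, so they are smooth in $v$. The mirror-image construction handles $h_-$. Hence

$$e^{i\rho y}=G_a\big((y-a)^2\big)+G_{a'}\big((y-a')^2\big)\qquad(|y|\le1),$$

where each $G$ is supported in $[d^2,C]$ and satisfies $|G^{(j)}|\le C_j\omega^j$. Averaging over $a$ gives $e^{i\rho y}=d^{-1}\int_JG_a((y-a)^2)\,da$.

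Define $b$ by Fourier inversion through $d^{-1}e^{\kappa v}G_a(v)=\int b(a,u)e^{iuv}\,du$. This gives the representation. Plancherel's theorem gives (2) for even $j$, and Cauchy–Schwarz gives it for odd $j$. $\square$

### A.3 Bounding the Risk

*Proof of Lemma 4.* Let $\bar y=\theta'\bar x_k$ and $V=m\theta'S_k\theta\in[0,m]$. The vector $(\theta'x_t)_{t\in B_k}$ has a bounded density by Lemma 1. Polar coordinates in the hyperplane orthogonal to $(1,\dots,1)$ show that $(\bar y,V)$ has density at most $CV^{(m-3)/2}$. This is bounded because $m\ge3$.

The random variable in the lemma equals $e^{-\kappa V}\int e^{iuV}\Gamma(\bar y,u)\,du$, where

$$\Gamma(y,u)=\big(\sqrt{z/\pi}\big)^m\int\beta(a,u)\,e^{-mz(y-a)^2}\,da .$$

By Plancherel in $V$, its second moment is at most $C\iint|\Gamma|^2\,dy\,du$. The Fourier transform of $e^{-mzy^2}$ is bounded by $\sqrt{\pi/(m|z|)}$. Plancherel in $y$ then gives

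$$\int|\Gamma(y,u)|^2\,dy\le C|z|^{m-1}\int|\beta(a,u)|^2\,da.\qquad\square$$

*Proof of Proposition 1.* The error is at most $2$, so the exceptional event in Lemma 2 contributes $C/n$. Condition on the first $n$ bins and assume $p\ge1/4$ on $J$. Projection onto the disc only reduces the error, so we may ignore it.

*Bias.* Since $|A|\le C$, Cauchy–Schwarz and (2) bound the part of (3) with $|u|>\Omega$ by $C_j(\omega/\Omega)^{j/2}$. This is at most $C/n$ for a large fixed $j$. Replacing $A$ by $P(A^m)$ on $|u|\le\Omega$ costs at most

$$\frac Cn\int_J\int_{|u|\le\Omega}|b||z|^{-1/2}\,du\,da\le \frac{C\sqrt{\log n}}{n}.$$

The squared bias is thus at most $C/n$.

*Variance.* Put $w=A^m$ and $Y_k=W_k-w$. Expanding each product of the terms $w+Y_k$ gives

$$\hat A=\sum_{\ell=0}^M\frac{P^{(\ell)}(w)}{\ell!}\binom n\ell^{-1}\sum_{|I|=\ell}\ \prod_{k\in I}Y_k,$$

where $I$ runs over subsets of the last $n$ bins. The $Y_k$ are independent and centered. Terms with different $I$ therefore remain orthogonal after integration against $b\sqrt{\pi/z}$.

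For $|I|=\ell\ge1$, condition on all but one of the bins in $I$, and use $|Y_k|\le C\Omega^{m/2}$ for these. Apply Lemma 4 to the remaining bin, noting that centering only lowers the second moment. With (2), this gives

$$\mathbb E\Big|\int_J\int_{|u|\le\Omega}b\sqrt{\pi/z}\,\frac{P^{(\ell)}(w)}{\ell!}\prod_{k\in I}Y_k\Big|^2\le C^\ell\Omega^{m(\ell-1)}\iint|b|^2|z|^{m-2}\le C^\ell\Omega^{m(\ell-1)}\omega^{m-2}.$$

Since $\binom n\ell\ge(n/\ell)^\ell$, the variance is at most

$$\frac{C\omega^{m-2}}n\sum_{\ell\ge1}\ell\Big(\frac{CM\Omega^m}{n}\Big)^{\ell-1}.$$

The sum is bounded for large $n$, because $M\le C\log n$ and $\tau m<1$. $\square$

## Appendix B Rates for Bounded Bins

### B.1 Averaging over Rotations

Let $m\ge3$, and stack a bin's observations as the rows of $X\in\mathbb R^{m\times D}$. Let $\mathcal G$ be the group of orthogonal $m\times m$ matrices that fix $\mathbf 1=(1,\dots,1)'$. The summary is unchanged when $X$ is replaced by $OX$ with $O\in\mathcal G$. Define

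$$\Pi H(X)=\int_{\mathcal G}H(OX)\,dO,$$

using Haar probability measure. The operator $\Pi$ commutes with the Fourier transform.

**Lemma 5** (Smoothness of the Weight). *Let $F_0=f_0^{\otimes m}$. The function $B=F_0/\sqrt{\Pi F_0}$, set to zero where $F_0=0$, is smooth and compactly supported.*

*Proof.* Fix an integer $q\ge2m^2$, on which the constants here may depend. The function $h=F_0^{1/q}$ is smooth and compactly supported. For $|\alpha|<q$, we therefore have $|\partial^\alpha F_0|\le CF_0^{1-|\alpha|/q}$. Differentiating under the integral and applying Jensen's inequality gives

$$|\partial^\alpha\Pi F_0|\le C(\Pi F_0)^{1-|\alpha|/q}.$$

By the chain rule,

$$|\partial^\alpha(\Pi F_0)^{-1/2}|\le C(\Pi F_0)^{-1/2-|\alpha|/q}.$$

Since $h$ is Lipschitz, $h(OX)\ge h(X)/2$ whenever $O$ is within $c\,h(X)$ of the identity. These $O$ have measure at least $c\,h(X)^{\dim\mathcal G}$, and $\dim\mathcal G\le q/2$. Thus $\Pi F_0\ge c\,h^{3q/2}$.

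Leibniz's rule now gives $|\partial^\alpha B|\le Ch^{q/4-2|\alpha|}$ where $h>0$. As $q$ is arbitrary, every derivative of $B$ vanishes to infinite order at the boundary of the support. $\square$

For $\omega\ge1$, let

$$\Lambda=\{\nu\in2\pi\sqrt D\,\mathbb Z^D:\ \omega\le|\nu|\le2\omega\}.$$

The corresponding period cell $Q$ is the centered cube of side $1/\sqrt D$, and $f_0\ge c$ on $Q$. Let $\mu_f$ be the law of one bin's summary.

**Lemma 6** (Bounding the Divergence). *Let $g(x)=\sum_{\nu\in\Lambda}c_\nu e^{i\nu'x}$ with $\sum|c_\nu|^2=\varepsilon^2\le1/\omega$. Suppose $f=f_0(1+g)$ is a density. For a bin of size $m\ge1$,*

$$\chi^2(\mu_f\,\|\,\mu_{f_0})\le C\varepsilon^2\omega^{-(m-2)_+}.$$

*Proof.* For $m\le2$, data processing and Parseval's identity give the bound $(1+\int f_0g^2)^m-1\le C\varepsilon^2$.

Let $m\ge3$ and $F=f^{\otimes m}$. The summary has the same law under $F$ and $\Pi F$. By data processing,

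$$\chi^2\le\int\frac{(\Pi F-\Pi F_0)^2}{\Pi F_0}=\Big\|\sum_{\emptyset\ne I\subset\{1,\dots,m\}}\Pi H_I\Big\|_2^2,\qquad H_I=B\prod_{j\in I}g(x_j).$$

Fix $I$ and put $\ell=m-|I|$. Let $\Lambda_I$ be the set of $m\times D$ matrices whose rows in $I$ belong to $\Lambda$ and whose other rows vanish. This set is symmetric, and

$$\varphi_{H_I}(\Xi)=\sum_{Z\in\Lambda_I}c_Z\,\varphi_B(\Xi+Z),\qquad\sum_Z|c_Z|^2=\varepsilon^{2|I|}.$$

By Lemma 5, $\varphi_B$ decays faster than any power, so its absolute sums over translates of the lattice are bounded. Cauchy–Schwarz gives

$$|\varphi_{H_I}(\Xi)|^2\le C\sum_Z|c_Z|^2|\varphi_B(\Xi+Z)|.\tag{5}$$

Let $\mathcal W(\Xi)=(1+\operatorname{dist}(\Xi,\Lambda_I))^m$. Then (5) implies $\int|\varphi_{H_I}|^2\mathcal W\le C\varepsilon^{2|I|}$. Cauchy–Schwarz on $\mathcal G$ gives

$$|\Pi\varphi_{H_I}|^2\le\Pi(|\varphi_{H_I}|^2\mathcal W)\,\Pi(1/\mathcal W).$$

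Integrating and using Plancherel's theorem,

$$\|\Pi H_I\|_2^2\le C\varepsilon^{2|I|}\sup_\Xi\Pi(1/\mathcal W)(\Xi).\tag{6}$$

We claim that the supremum is at most $C\omega^{1-\ell}$. This is trivial for $\ell\le1$. For $\ell\ge2$ it follows, on integrating against $m(1+r)^{-m-1}dr$, from

$$\Pr\nolimits_O\big(\operatorname{dist}(O\Xi,\Lambda_I)\le r\big)\le C(r/\omega)^{\ell-1}\qquad(r>0).\tag{7}$$

To prove (7), we may assume that $r\le\omega/4$ and that the event is nonempty. Then some $O\Xi$ has one row of norm at least $3\omega/4$ and another of norm at most $\omega/4$. The norms of the centered columns are invariant under $\mathcal G$. Hence some centered column $v$ of $\Xi$ has $|v|\ge c\omega$.

The vector $Ov$ is uniform on the sphere of radius $|v|$ in $\mathbf 1^\perp\cong\mathbb R^{m-1}$. On the event in (7), its entries outside $I$ are within $2r$ of one another. Its projection onto

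$$\{w\in\mathbf 1^\perp:\ w_j=0\text{ for }j\in I\}$$

therefore has norm at most $Cr$. This subspace has dimension $\ell-1\le m-2$. The projection of a uniform unit vector onto a proper subspace has a bounded density on the ball of radius $1/2$. This proves (7).

Substituting in (6),

$$\|\Pi H_I\|_2^2\le C\varepsilon^2\omega^{2-m}(\varepsilon^2\omega)^{|I|-1}\le C\varepsilon^2\omega^{2-m}.$$

The triangle inequality over $I$ completes the proof. $\square$

### B.2 The Minimax Rate

*Proof of Theorem 2.* For the upper bound, keep only the bins of one size $j$. We may assume $K_j$ is large, since $\hat f=0$ has bounded risk. For $j\ge3$, combine Proposition 1 with (1). For $j\le2$, the summary reveals the bin's observations up to order. The empirical characteristic function then has mean squared error at most $1/K_j$, and (1) applies with $\omega=K_j^{1/(2s+D)}$.

For the lower bound, set

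$$\omega=C_1\max_jK_j^{1/(2s+D+(j-2)_+)},\qquad\varepsilon=c_1\omega^{-s},$$

with $C_1$ large and $c_1$ small. Then $\varepsilon^2\le1/\omega$. Let $\Lambda^+$ contain one point from each pair $\pm\nu\in\Lambda$, so that $n_\omega=|\Lambda^+|\asymp\omega^D$. For $\sigma\in\{\pm1\}^{\Lambda^+}$, define

$$g_\sigma(x)=\varepsilon\sqrt{2/n_\omega}\sum_{\nu\in\Lambda^+}\sigma_\nu\sin(\nu'x),\qquad f_\sigma=f_0(1+g_\sigma).$$

Each $f_\sigma$ integrates to one because $f_0$ is even. The argument for (5) gives $\|f_0g_\sigma\|_{H^s}\le C\varepsilon\omega^s\le L/2$.

For random signs and fixed $x$, Hoeffding's inequality gives $\Pr(|g_\sigma(x)|>1/2)\le2e^{-\omega/16}$. Also $|\nabla g_\sigma|\le C\omega^{1+D/2}$. A union bound over a grid of polynomial size shows that at least half of the sign vectors satisfy $|g_\sigma|\le1$ on the unit ball. For these, $f_\sigma\in\mathcal F$.

A Hamming ball of radius $n_\omega/4$ contains at most a fraction $e^{-n_\omega/8}$ of all sign vectors. We can therefore greedily select at least $e^{n_\omega/8}/2$ admissible vectors at mutual distance at least $n_\omega/4$. Parseval's identity on $Q$ gives $\|f_\sigma-f_{\sigma'}\|_2^2\ge c\varepsilon^2$ for any two of them.

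By Lemma 6, the Kullback–Leibler divergence of the law of all summaries under $f_\sigma$ from their law under $f_0$ is at most

$$C\varepsilon^2\sum_{j\le\bar m}K_j\omega^{-(j-2)_+}\le Cc_1^2\omega^D\le n_\omega/32 .$$

Fano's inequality gives $R\ge c\varepsilon^2$, which is the claimed bound. $\square$

*Proof of Corollary 2.1.* Let $\ell=\lceil C\log T\rceil$. A given bin contains two dates within $\ell$ of each other with probability at most $C\ell/T$. By Markov's inequality, outside an event of probability $C\ell/T$, at least half of the bins contain no such pair.

Each bin comes within $\ell$ of at most $2m\ell$ other bins. We can therefore greedily select $cT/\ell$ bins whose dates are all more than $\ell$ apart. The law of these observations is within $TC_0e^{-c_0\ell}\le1/T$ of the product law in total variation.

Apply the estimator of Theorem 2 to the selected bins. Project it onto an $L_2$ ball containing $\mathcal F$, which makes the loss bounded. The exceptional event and the change of law then add at most $C\ell/T$ to the risk. $\square$

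### B.3 Dropping the Covariances

*Proof of Proposition 3.* We make the usual root-of-unity ambiguity quantitative. Let $|\nu|=\omega$ and $\varepsilon=c\omega^{-s}$. Consider

$$f_0(x)\big(1+\varepsilon\cos(\nu'x+a)\big),\qquad a\in\{0,2\pi/m\}.$$

Their masses are $1+O(\omega^{-j})$ for every $j$. For large $\omega$, their normalizations lie in $\mathcal F$ and are $c\varepsilon$ apart in $L_2$. Before normalization, their Fourier transforms are

$$\varphi_{f_0}(\xi)+\tfrac\varepsilon2e^{ia}\varphi_{f_0}(\xi+\nu)+\tfrac\varepsilon2e^{-ia}\varphi_{f_0}(\xi-\nu).$$

In the $m$th power, the three pure terms agree for the two values of $a$. Every cross term has $L_1$ norm $O(\omega^{-j})$, because $\varphi_{f_0}$ decays rapidly.

The bin sums have bounded support, so their two laws are $O(\omega^{-j})$ apart in total variation. Take $\omega=T^{\eta/(4s)}$ and $j$ large. The two experiments are then $o(1)$ apart, and Le Cam's inequality gives a risk of at least $cT^{-\eta/2}$. $\square$

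## Appendix C Rates for Large Bins

### C.1 Matching Moments

Let $Y(x)\in\mathbb R^{D_*}$ list the monomials in $x$ of degree one and two, where $D_*=D(D+3)/2$. A bin's summary is equivalent to the sum of $Y(x_t)$ over the bin.

**Lemma 7** (Matching Moments). *For every integer $r\ge1$ there is $f_1\in\mathcal F$ with $f_1\ge f_0/2$ and $\|f_1-f_0\|_2\ge cr^{-s}$, such that the functions $\psi_j(\zeta)=\mathbb E_{f_j}e^{i\zeta'Y}$ satisfy*

$$|\psi_1(\zeta)-\psi_0(\zeta)|\le\frac{(C|\zeta|)^r}{r!},\qquad\max_{j=0,1}|\psi_j(\zeta)|\le(1+|\zeta|^2)^{-c}.$$

*The constants do not depend on $r$.*

*Proof.* Take $2r$ disjoint translates of a fixed smooth bump in the first coordinate, rescaled to width $c/r$. Multiply them by a fixed bump in the other coordinates so that all are supported in $Q$. Counting dimensions, some nonzero linear combination $h$ has vanishing moments of orders $0,\dots,2r-2$ in the first coordinate. By its product form, $h$ annihilates all polynomials of degree at most $2r-2$.

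Disjointness gives $\|h\|_\infty\le C\sqrt r\,\|h\|_2$. It also gives $\|h\|_{H^j}\le C_jr^j\|h\|_2$ for integer $j$, and Hölder's inequality extends this to $j=s$. Normalize so that $\|h\|_2=cr^{-s}$. Since $s>1/2$, a small $c$ ensures $|h|\le f_0/2$ and $f_1=f_0+h\in\mathcal F$. Taylor's theorem gives the bound on $\psi_1-\psi_0$.

For the decay, let $f\in\mathcal F$, let $\lambda=|\zeta|$ be large, and put $\Phi=\zeta'Y$. Some partial derivative $\partial_j\Phi$ is an affine function with a coefficient of size at least $c\lambda$. Hence the set

$$\{|x|\le2,\ |\partial_j\Phi|\le2\lambda^{2/3}\}$$

has measure at most $C\lambda^{-1/3}$. Mollify $f$ at scale $\lambda^{-1/3}$ to obtain $\tilde f$, supported in $|x|\le2$, with

$$\|f-\tilde f\|_2\le C\lambda^{-1/6},\qquad\|\nabla\tilde f\|_2\le C\lambda^{1/3}.$$

Split $\int e^{i\Phi}\tilde f$ with a smooth cutoff in $\lambda^{-2/3}\partial_j\Phi$. The part on the small set is at most $C\lambda^{-1/6}$ by Cauchy–Schwarz. On the other part, $|\partial_j\Phi|\ge\lambda^{2/3}$ and $|\partial_j^2\Phi|\le C\lambda$. One integration by parts in the $j$th coordinate bounds it by

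$$C\big(\lambda^{1/3}\lambda^{-2/3}+\lambda\cdot\lambda^{-4/3}\big).$$

Thus $|\psi_0|,|\psi_1|\le C\lambda^{-1/6}$, which proves the claim outside a fixed ball.

Under $f_0$, the covariance of $Y$ is nonsingular, and $\zeta'Y$ has no atoms for $\zeta\ne0$. Hence $|\psi_0(\zeta)|\le1-c|\zeta|^2$ on that ball. Finally, $f_1\ge f_0/2$ implies $|\psi_1|\le(1+|\psi_0|)/2$. The claim follows on the ball because $1-c|\zeta|^2\le(1+|\zeta|^2)^{-c}$. $\square$

### C.2 Characterizing Consistency

*Proof of Theorem 4.*

*Upper bound.* We may assume $N$ is large. We have $\sum_jK_j(N+j)^{-N}\ge1$ and $\sum_{j\ge1}(N+j)^{-2}<1$. Some size $m$ therefore occurs $n\ge(N+m)^{N-2}$ times. We use only the sums of those bins.

Fix $\theta$, and put $h=1/(2m)$ and $\varphi(\rho)=\varphi_f(\rho\theta)$. For $|\rho|\le h$ we have $|\varphi-1|\le1/(2m)$. Hence $|\varphi^m-1|\le e^{1/2}-1<2/3$, and $\varphi$ is the principal root of $\varphi^m$. Project the empirical characteristic function of the sums onto the disc $|w-1|\le2/3$. Then take the principal root, which is $3$-Lipschitz there. The result $\tilde\varphi$ satisfies $\mathbb E|\tilde\varphi-\varphi|^2\le9/n$ on $[-h,h]$.

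Set $M=\lfloor N/5\rfloor$ and $\omega=M/32$. Let $\mathcal P$ be the orthogonal projection onto polynomials of degree below $M$ in $L_2$ of the uniform law on $[-h,h]$. The Legendre polynomial of degree $j$ is bounded by $(2x)^j$ on $[-x,x]$ for $x\ge1$. Therefore, for every $g$ in that $L_2$ space,

$$\sup_{|\rho|\le\omega}|\mathcal Pg(\rho)|\le M(2\omega/h)^M\|g\|\le(4\omega/h)^M\|g\|.$$

The Taylor polynomial of $\varphi$ of degree $M-1$ is fixed by $\mathcal P$ and has error at most $|\rho|^M/M!$. For $|\rho|\le\omega$, it follows that

$$\big(\mathbb E|\mathcal P\tilde\varphi(\rho)-\varphi(\rho)|^2\big)^{1/2}\le\frac{3(8m\omega)^M}{\sqrt n}+\frac{2(4\omega)^M}{M!}\le5\cdot2^{-M}.$$

The last step uses $\sqrt n\ge(N+m)^{2M}$ and $M!\ge(M/e)^M$. Now (1) gives $R\le CN^{-2s}$.

*Lower bounds.* Apply Lemma 7 with $r=16(D_*+1)(N+1)$. Call a bin *large* if its size satisfies $m\ge C_2r$, where $C_2$ is a large constant. For such a bin, the densities of $\sum Y(x_t)$ under $f_0$ and $f_1$ differ by at most

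$$\int|\psi_1^m-\psi_0^m|\le\frac{mC^r}{r!}\int|\zeta|^r(1+|\zeta|^2)^{-c(m-1)}\,d\zeta\le m(C/m)^{r/2}.$$

The last step uses $c(m-1)\ge cm/2+D_*$, the bound $r!\ge r^{r/2}$, and Bernoulli's inequality in the form

$$(1+|\zeta|^2)^{cm/2}\ge(cm|\zeta|^2/r)^{r/2}.$$

Both laws are supported in $[-m,m]^{D_*}$. Their total variation distance is thus at most

$$(2m)^{D_*}\,m\,(C/m)^{r/2}\le m^{-r/4}\le\tfrac12(N+1+m)^{-(N+1)}.$$

By the definition of $N$, we have $\sum_k(N+1+m_k)^{-(N+1)}<1$. The large bins together therefore contribute total variation at most $1/2$.

The same inequality shows that there are at most $(N+1+C_2r)^{N+1}$ other bins. The number $n_0$ of observations in them is thus bounded in terms of $N$. Define the overlap of two laws as one minus their total variation distance. Since $f_1\ge f_0/2$, the two laws of these $n_0$ observations have overlap at least $2^{-n_0}$. The overlap of product laws is at least the product of the overlaps. Le Cam's inequality gives

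$$R\ge\tfrac14\|f_1-f_0\|_2^2\,2^{-n_0-1}\ge c\,2^{-n_0}N^{-2s}.$$

This proves both lower bounds, because $n_0=0$ when $\min_km_k\ge CN$.

*The criterion.* The bounds show that $R\to0$ exactly when $N\to\infty$. For $N\ge2$ and $q\le N$,

$$\sum_km_k^{-q}\ge N^{N-q}\sum_k(N+m_k)^{-N}\ge N^{N-q}.\tag{8}$$

So $N\to\infty$ forces every sum to diverge. The converse follows from $(q+m)^{-q}\ge(q+1)^{-q}m^{-q}$. $\square$

### C.3 Random Binning Schemes

*Proof of Corollary 4.1.*

1. The definition gives $N\le C\log T/\log m=o(m)$. For $q\le\log T$ and large $T$, we have $\sum_k(q+m_k)^{-q}\ge Tm^{-2q-1}$. Hence $N\asymp\log T/\log m$, and Theorem 4 applies.

2. Suppose $T/K\le(1-\eta)\log T$. The number $K_1$ of singletons has mean $T(1-1/K)^{T-1}\ge T^{\eta-o(1)}$. Two given observations are both singletons with probability
   $$(1-1/K)(1-2/K)^{T-2}\le(1-1/K)^{2T-3}.$$
   Hence $\operatorname{Var}K_1=o((\mathbb EK_1)^2)$, and $K_1\ge T^{\eta/2}$ with probability tending to one. Apply Theorem 2 to the singletons.

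   Suppose $m=T/K\ge(1+\eta)\log T$. By Chernoff's bounds, a given bin's size falls outside $[c_\eta m,C_\eta m]$ with probability at most $2T^{-1-\eta/2}$. Take a union bound and apply part 1.

3. With concentration parameter $\alpha$, the sampling formula of Ewens (1972) gives
   $$\mathbb EK_j=\frac\alpha j\prod_{i=0}^{j-1}\frac{T-i}{T-i-1+\alpha}\le\frac{2\alpha}j\qquad(j\le T/2).$$
   At most one bin is larger than $T/2$, so $\mathbb E\sum_km_k^{-1}\le1+4\alpha$. By (8) with $q=1$ and Markov's inequality, $N$ is bounded in probability uniformly in $T$. Now use $R\ge c(N)$. $\square$

*Proof of Theorem 5.* Constants may now depend on the probability of a nonzero entry. Choose $K=\lceil C\log T\rceil$ so that $\Theta_T$ stops within $K$ columns with probability tending to one. Continue drawing columns until there are $K$, and reveal all their summaries. This only lowers the risk.

The membership vectors $v_t\in\{0,1\}^{2K}$ are then independent and identically distributed. The summaries are functions of

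$$Z=T^{-1/2}\sum_tv_tY(x_t)'\in\mathbb R^{2K\times D_*}\cong\mathbb R^n,\qquad n=2KD_*=O(\log T).$$

For a unit vector $u$, the variable $u'v_t$ is a sum of $K$ independent terms. Its variance is at least $c$ and its fourth central moment is at most $C$. Thus $\mathbb E(u'v_t)^4\le C(\mathbb E(u'v_t)^2)^2$, and the Paley–Zygmund inequality gives $\Pr(|u'v_t|\ge c)\ge2c$ for a small $c$.

The sets $\{v:|u'v|\ge c\}$ are unions of two half-spaces, so they have Vapnik–Chervonenkis dimension $O(K)=O(\log T)$. By the Vapnik–Chervonenkis inequality, with probability tending to one, every unit $u$ satisfies $|u'v_t|\ge c$ for at least $cT$ dates. Fix such a design. Applying this to the largest column of $\zeta\in\mathbb R^{2K\times D_*}$ gives $|\zeta'v_t|\ge c|\zeta|$ for at least $cT$ dates.

Take $f_1$ from Lemma 7, with $r$ to be chosen. The characteristic function of $Z$ under $f_j$ is $\prod_t\psi_j(\zeta'v_t/\sqrt T)$. Replacing one factor at a time bounds the difference between the two products by

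$$T\big(C|\zeta|\sqrt{K/T}\big)^r\big(1+c|\zeta|^2/T\big)^{-cT}.$$

For large $T$, we have $|\zeta|^r(1+c|\zeta|^2/T)^{-cT/2}\le C_r$ and

$$\int_{\mathbb R^n}\big(1+c|\zeta|^2/T\big)^{-cT/2}\,d\zeta=\Big(\frac{\pi T}{c}\Big)^{n/2}\frac{\Gamma(cT/2-n/2)}{\Gamma(cT/2)}\le C^n.$$

The two densities of $Z$ therefore differ by at most $C_rT(K/T)^{r/2}C^n$, where $C$ does not depend on $r$.

Each coordinate of $Z$ has variance at most one. Under $f_1$, the ball of radius $2\sqrt n$ about the mean therefore has probability at least $3/4$. Its volume is at most $C^n$. Hence the total variation distance is at most

$$\tfrac14+C_rT(K/T)^{r/2}C^{2n}.$$

Since $n=O(\log T)$, the factor $C^{2n}$ is bounded by a power of $T$ that does not depend on $r$. Fix $r$ large enough that the second term tends to zero. The densities $f_0\ne f_1$ then do not depend on $T$, and Le Cam's inequality bounds the risk below by a positive constant. $\square$
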